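# LOWER BOUNDS FOR THE SEMISMOOTH LEAST SQUARES METHOD WITH GAP REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semismooth least squares method of Kanzow and Petra appends complementarity gap terms to the Fischer-Burmeister equations. We show that these terms rule out uniform iteration bounds on well-conditioned, strongly monotone linear complementarity problems, although such bounds hold without them. With exact subproblem solutions and bounded regularization parameters, the method needs $\Omega(n)$ iterations to halve the error on $n/2$ copies of a $2\times2$ problem whose condition number is arbitrarily close to one and whose solution has size of order $n$. For Gauss-Newton directions and a sufficiently large solution, the bound extends to every smooth, monotone gap function that is unbounded along the axis. If the inner residuals are at most a small fixed fraction of both the gradient and the outer residual, the worst-case complexity is $\Theta(S^2\log(1/\varepsilon))$, where $S$ measures the solution and the initial residual. Finally, for the method without its gradient safeguard, worst-case inner residuals destroy the mesh independence that exact Gauss-Newton steps have on a standard optimal control problem.

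**Keywords:** Complementarity problems; Nonlinear least squares reformulation; Levenberg-Marquardt method; Lower bounds; Iteration complexity; Mesh independence

## 1 Introduction

Given $F(x)=Mx+q$ with $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector satisfying

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i=1,\dots,n.\tag{1}$$

We assume throughout that, for some $\mu,L>0$,

$$d^TMd\ge\mu\|d\|^2\quad\forall d\in\mathbb R^n,\qquad\|M\|\le L.\tag{2}$$

Then (1) has a unique solution $x^*$, and this solution is R-regular.

Kanzow and Petra [7] reformulate (1) as $2n$ equations. The first $n$ use the Fischer-Burmeister function [4], and the others reduce the complementarity gap by means of the product term from [1]. In [8], they apply an inexact Levenberg-Marquardt method to this system, extending the approach of [3], and prove global and locally quadratic convergence. These theorems concern one problem at a time. Since the method is intended for large problems, one would like to strengthen them to iteration bounds that are uniform over the class (2).

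Without the gap terms, such a bound holds (Theorem 3.1). We show that it fails with them, in three ways.

- With exact subproblem solutions, $\Omega(n)$ iterations may be needed to halve the error, for every bounded choice of the regularization parameters. The example consists of identical, uncoupled $2\times2$ problems with a solution of size $O(n)$ (Theorem 4.1). For Gauss-Newton directions, other smooth, monotone and unbounded gap functions have the same defect if the solution is large enough (Theorem 4.4).
- For a small fixed inner accuracy in the sense of (7) below, the worst-case complexity is exactly of order $S^2\log(1/\varepsilon)$, with the size parameter $S$ from (9) (Corollary 4.6).
- Suppose the gradient safeguard is switched off. On every problem whose solution and initial residual have bounded mean square, and whose initial error has mean square bounded away from zero, some residuals admitted in [8] force $\Omega(\alpha n^{1/4})$ iterations, where $\alpha$ is the forcing term (Theorem 4.7). This includes a control problem from [8].

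The last two results concern the worst residuals that the theory admits, not those produced by a particular inner solver.

The closest complexity analysis is that of Ueda and Yamashita [12]. They obtain an $O(\log(1/\varepsilon))$ bound for a Levenberg-Marquardt method on complementarity problems with uniform P-functions. Theorem 3.1 is a variant of their result in which the dependence on the dimension and on the size of the solution is tracked. Yudin and Gasnikov [14] prove oracle lower bounds for Gauss-Newton methods using smooth chain functions. Our bounds instead concern one reformulation of problems that are easy in the oracle sense. Mesh independence of semismooth Newton methods is studied in [6]. Papadopoulos and Hintermüller [10] explain its failure for active set methods on obstacle problems, where the matrices are ill-conditioned, and observe no growth under control constraints. We are not aware of earlier lower bounds for the method from [7, 8].

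Section 2 states the algorithm and two auxiliary results. Upper bounds are given in Section 3 and lower bounds in Section 4. Section 5 contains some final remarks.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_j$ for the unit vectors, and $z_+:=\max\{0,z\}$. The open positive quadrant of $\mathbb R^2$ is denoted by $\mathcal P$. The symbol $\partial$ denotes Clarke's generalized gradient [2], and $\partial_C\Phi(x)$ is the set of matrices whose rows are generalized gradients of the components of $\Phi$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mu,L$ and the algorithmic parameters $\lambda,\beta,\sigma,\bar\nu$. They never depend on $n$, on the iteration index, or on the parameter $K$ of Section 4.

## 2 Reformulation and Algorithm

Let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ and $\phi_+(a,b):=a_+b_+$. For a weight $\lambda\in(0,1]$, define

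$$\Phi(x):=\begin{pmatrix}\lambda\,\phi(x_i,F_i(x)),\quad i=1,\dots,n\\(1-\lambda)\,\phi_+(x_i,F_i(x)),\quad i=1,\dots,n\end{pmatrix},\qquad\Psi(x):=\tfrac12\|\Phi(x)\|^2.\tag{3}$$

We call the last $n$ components the *gap components*. The method from [7, 8] has $\lambda<1$, whereas $\lambda=1$ gives the Fischer-Burmeister method. The function $\Psi$ is continuously differentiable with $\nabla\Psi(x)=H^T\Phi(x)$ for all $H\in\partial_C\Phi(x)$, see [7].

The two rows of $H$ that belong to an index $i$ act on a vector $d$ through the pair $\zeta_i:=(d_i,(Md)_i)^T$. They give

$$-\lambda\,\xi_i^T\zeta_i\qquad\text{and}\qquad(1-\lambda)\,\tilde\xi_i^T\zeta_i,$$

where $-\xi_i\in\partial\phi(a,b)$, $\tilde\xi_i\in\partial\phi_+(a,b)$ and $(a,b)=(x_i,F_i(x))$. The entries of $\xi_i$ are nonnegative, and their sum lies in $[2-\sqrt2,2+\sqrt2]$. On $\mathcal P$ we have $\tilde\xi_i=(b,a)^T$. On the two positive half-axes, $\tilde\xi_i$ is a multiple of $\xi_i$ of length at most $a+b$. Elsewhere it vanishes.

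The function $\phi$ is convex and is negative exactly on $\mathcal P$. Its square is smooth away from the origin and positively homogeneous of degree two, so it has a globally Lipschitz gradient. Hence the part $\Psi_1$ of $\Psi$ formed by the first $n$ components has a $C$-Lipschitz gradient.

**Algorithm 2.1** (Inexact Semismooth Levenberg-Marquardt Method [8])

(S.0) Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\rho\ge0$, $p>2$, $\bar\nu\ge0$ and $x^0\in\mathbb R^n$. Set $k:=0$.

(S.1) If $\nabla\Psi(x^k)=0$: STOP.

(S.2) Select $H_k\in\partial_C\Phi(x^k)$ and $\nu_k\in[0,\bar\nu]$, and compute $d^k$ with

$$(H_k^TH_k+\nu_kI)d^k=-\nabla\Psi(x^k)+r^k\tag{4}$$

for some residual $r^k$. Replace $d^k$ by $-\nabla\Psi(x^k)$ unless

$$\nabla\Psi(x^k)^Td^k\le-\rho\|d^k\|^p.\tag{5}$$

(S.3) Let $t_k$ be the largest number in $\{1,\beta,\beta^2,\dots\}$ with

$$\Psi(x^k+t_kd^k)\le\Psi(x^k)+\sigma t_k\nabla\Psi(x^k)^Td^k.\tag{6}$$

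(S.4) Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

We admit $\nu_k=0$ and $\rho=0$ because the implementation in [8] uses neither regularization nor the gradient safeguard. That implementation also uses the nonmonotone line search from [5]. To cover it, we call stepsizes *level-preserving* if $t_k\in(0,1]$ and $\Psi(x^k)\le\Psi(x^0)$ for all $k$.

We say that $r^k$ is *$\alpha$-accurate* if

$$\|r^k\|\le\alpha\min\{\|\nabla\Psi(x^k)\|,\|\Phi(x^k)\|\}.\tag{7}$$

The bound by the gradient alone is the inexactness condition of [8]. Thus (7) makes our lower bounds stronger, but it is an additional hypothesis in our upper bound. For $\lambda=1$, the two conditions agree up to a constant factor.

Parts (a) and (b) of the following result are standard, cf. [11]. We include the proof because the constants matter.

**Lemma 2.2** *Let $x\in\mathbb R^n$ and $H\in\partial_C\Phi(x)$. Then the following statements hold:*

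*(a) If $D_a,D_b$ are nonnegative diagonal matrices with $D_a+D_b=I$, then $\|(D_a+D_bM)d\|\ge\frac{\mu}{1+L}\|d\|$ for all $d$.*

*(b) We have $\|Hd\|\ge c\|d\|$ for all $d$, and $\|x-x^*\|\le C\|\Phi(x)\|$.*

*(c) There is a vector $\tilde d$ with $\nabla\Psi(x)^T\tilde d=\|\Phi(x)\|^2$ and $\|\tilde d\|+\|H\tilde d\|\le C\|\Phi(x)\|$.*

**Proof.** (a) Put $y:=(D_a+D_bM)d$. If $d_i(Md)_i>0$, then $|y_i|\ge\min\{|d_i|,|(Md)_i|\}$. Hence $d_i(Md)_i\le|y_i|(|d_i|+|(Md)_i|)$ for every $i$. Summation gives $\mu\|d\|^2\le(1+L)\|y\|\|d\|$.

(b) For the first inequality, apply (a) to the first $n$ rows of $H$. By the mean value theorem for Lipschitz functions [2], the first $n$ components of $\Phi(x)-\Phi(x^*)$ are obtained by applying rows of the same form to $x-x^*$. This gives the second inequality.

(c) For each $i$, write $(a,b)=(x_i,F_i(x))$, $\phi=\phi(a,b)$ and $\zeta_i=(\tilde d_i,(M\tilde d)_i)^T$. We impose $\xi_i^T\zeta_i=-\phi$ if $(a,b)\notin\mathcal P$, and otherwise

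$$\big(\lambda^2|\phi|\,\xi_i+(1-\lambda)^2ab\,\tilde\xi_i\big)^T\zeta_i=\lambda^2\phi^2+(1-\lambda)^2a^2b^2.\tag{8}$$

These equations imply $\Phi(x)^TH\tilde d=\|\Phi(x)\|^2$. On $\mathcal P$, we have

$$\frac{ab}{a+b}\le|\phi|=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\le\frac{2ab}{a+b}.$$

Divide each equation by the sum of its two coefficients. The resulting system has the form in (a), and its $i$th right-hand side is at most $C|\phi|$ in absolute value. Hence $\tilde d$ exists and $\|\tilde d\|\le C\|\Phi(x)\|$.

It remains to bound the gap components of $H\tilde d$ when $\lambda<1$. Outside $\mathcal P$ they vanish, since on the positive half-axes $\tilde\xi_i$ is parallel to $\xi_i$ and $\xi_i^T\zeta_i=0$. On $\mathcal P$ with $a+b\le1$, we have $|\tilde\xi_i^T\zeta_i|\le\|\zeta_i\|$. On $\mathcal P$ with $a+b>1$, we have $|\phi|\le2ab$, so (8) yields $|\tilde\xi_i^T\zeta_i|\le ab+C(|\phi|+\|\zeta_i\|)$. Summing the squares completes the proof. □

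**Lemma 2.3** *There is a constant $\alpha_0\in(0,1)$ with the following property. If $x^k\ne x^*$ and $r^k$ is $\alpha_0$-accurate, then the solution $d$ of (4) satisfies $\|d\|\le C\|\Phi(x^k)\|$, and both this vector and $d=-\nabla\Psi(x^k)$ satisfy*

$$-\nabla\Psi(x^k)^Td\ge c\max\{\|\Phi(x^k)\|^2,\|d\|^2\}.$$

**Proof.** We omit $k$ and the argument $x^k$. Lemma 2.2 (c) gives $\|\nabla\Psi\|\ge c\|\Phi\|$, which settles the case $d=-\nabla\Psi$.

Let $G:=(H^TH+\nu I)^{-1}$ and $\hat d:=-G\nabla\Psi$. We have $\|G\|\le C$ by Lemma 2.2 (b). From $\|H\hat d\|^2\le-\nabla\Psi^T\hat d\le\|\Phi\|\|H\hat d\|$, we get $\|\hat d\|\le C\|\Phi\|$. The Cauchy-Schwarz inequality and Lemma 2.2 (c) give

$$-\nabla\Psi^T\hat d=\nabla\Psi^TG\nabla\Psi\ge\frac{(\nabla\Psi^T\tilde d)^2}{\|H\tilde d\|^2+\nu\|\tilde d\|^2}\ge c\|\Phi\|^2.$$

Since $d=\hat d+Gr$ and $\nabla\Psi^Td=\nabla\Psi^T\hat d-\hat d^Tr$, the assertions follow for small $\alpha_0$. □

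## 3 Convergence Properties

We measure the size of a problem and its starting point by

$$S:=1+\|x^*\|_\infty+\|F(x^*)\|_\infty+\|\Phi(x^0)\|.\tag{9}$$

**Theorem 3.1** *If all residuals are $\alpha_0$-accurate, then Algorithm 2.1 satisfies*

$$\|\Phi(x^k)\|\le(1-c/S^2)^k\,\|\Phi(x^0)\|.$$

*If $\lambda=1$, then $S$ can be replaced by $1$.*

**Proof.** Lemma 2.2 (b) and the monotonicity of $\{\Psi(x^k)\}$ give $\|x^k\|_\infty+\|F(x^k)\|_\infty\le CS$. Hence $\|H_k\|\le CS$, and $\|d^k\|\le CS^2$ for both types of direction. For $t\le1/S^2$, all entries of $x^k+td^k$ and $F(x^k+td^k)$ are therefore bounded by $CS$.

The gradient of $\frac12\phi_+^2$ is $(a_+b_+^2,a_+^2b_+)^T$. Thus $\nabla\Psi$ is $CS^2$-Lipschitz on this segment, and

$$\Psi(x^k+td^k)\le\Psi(x^k)+t\nabla\Psi(x^k)^Td^k+CS^2t^2\|d^k\|^2.$$

By Lemma 2.3, every $t\le c/S^2$ passes the test (6). Consequently $t_k\ge\beta c/S^2$, and Lemma 2.3 gives $\Psi(x^{k+1})\le(1-c/S^2)\Psi(x^k)$. For $\lambda=1$, the gradient of $\Psi=\Psi_1$ is globally $C$-Lipschitz, and the same argument applies with $1$ in place of $S$. □

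For $\lambda=1$, the mapping $\Phi$ is $C$-Lipschitz. By Lemma 2.2 (b), the Fischer-Burmeister method therefore halves the error $\|x^k-x^*\|$ within $C$ iterations, whatever $n$, $q$ and $x^0$ are.

There is one situation in which the gap components do no harm. The argument is the classical one for Newton's method applied to convex mappings [9].

**Proposition 3.2** *Let $\rho=0$, $\nu_k=0$ and $r^k=0$ for all $k$. If no pair $(x_i^0,F_i(x^0))$ lies in $\mathcal P$, as is the case for $x^0=0$, then $\|\Phi(x^k)\|\le(1-c)^k\|\Phi(x^0)\|$.*

**Proof.** Suppose that no pair lies in $\mathcal P$ at $x^k$. Let $d$ solve the first $n$ equations of $H_kd=-\Phi(x^k)$. As in the proof of Lemma 2.2 (c), it also solves the other $n$ equations, so $d=d^k$. By convexity,

$$\phi(x_i^k+td_i,F_i(x^k+td))\ge(1-t)\,\phi(x_i^k,F_i(x^k))\ge0\qquad\forall t\in[0,1].$$

Hence no pair enters $\mathcal P$, and $\Psi=\Psi_1$ along the whole step. The proof for $\lambda=1$ now applies. □

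## 4 Lower Bounds

From now on, let $\lambda\in(0,1)$. All of our constructions use the same observation. If $F_i(x)<0$, the $i$th gap component and its gradient vanish, so they do not influence the search direction. If the step makes $F_i$ positive while $x_i$ is large, this component grows with slope about $(1-\lambda)x_i$ and forces a short step.

### 4.1 Exact Solution of the Subproblems

Fix $\theta\in(0,\frac12)$. For $K>2$ and $n=2m$, let (1) consist of $m$ uncoupled copies of the problem with data

$$M_0:=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix},\qquad q_0:=\begin{pmatrix}\theta K-1\\4\theta-K\end{pmatrix}.\tag{10}$$

The matrix $M$ is a symmetric M-matrix with condition number $(1+\theta)/(1-\theta)$. We write the variables of a block as $(u,K+w)$ and put

$$y:=(u,w)^T,\qquad\bar y:=(4,0)^T,\qquad h:=(-\theta,1)^T.$$

The two components of $F$ in this block are then

$$f(y):=u-\theta w-1,\qquad b(y):=h^T(y-\bar y).$$

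The solution $y^*$ is given by $u^*=(1-4\theta^2)/(1-\theta^2)\in(0,1)$ and $w^*=\theta(u^*-4)$. It is strictly complementary. In this subsection, constants may also depend on $\theta$.

**Theorem 4.1** *There are constants $c,K_0>0$ such that, for every even $n$ and every $K\ge K_0$, the problem built from (10) has a starting point with $\|x^0-x^*\|_\infty\le4$ and the following property. Let $r^k=0$ for all $k$, and let $\rho$, $p$, $H_k$ and $\nu_k\in[0,\bar\nu]$ be arbitrary. Then*

$$\|x^k-x^*\|\ge\tfrac12\|x^0-x^*\|\qquad\text{for all }k<cn\tag{11}$$

*in each of the following cases:*

*(a) $K\ge n$, and the stepsizes are those of Algorithm 2.1.*

*(b) $K\ge n^{3/2}$, and the stepsizes are arbitrary level-preserving ones.*

The proof needs two lemmas. The first shows that, near $\bar y$, the conflict between the two equations of the first index drives $b$ upwards at a rate bounded away from zero. This cannot happen for a square system, in which a Newton step satisfies every linearized equation.

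For $y$ near $\bar y$ with $b(y)<0$, the nonvanishing components of $\Phi$ in a block are

$$R(y):=\big(\lambda\phi(u,f(y)),\ (1-\lambda)uf(y),\ \lambda\phi(K+w,b(y))\big)^T.$$

The corresponding block of the search direction is one of the vectors

$$v_\nu:=-(R'^TR'+\nu I)^{-1}R'^TR\quad(\nu\in[0,\bar\nu]),\qquad v_\infty:=-R'^TR,$$

evaluated at $y$. We use these formulas to define $v_\nu$ and $v_\infty$ also where $b(y)\ge0$.

**Lemma 4.2** *There are constants $\delta\in(0,\frac14]$, $\Lambda\ge1$, $\kappa>0$ and $K_0$ such that, for $K\ge K_0$, each of these vector fields $v$ is $\Lambda$-Lipschitz on the closed ball $U$ of radius $\delta$ around $\bar y$ and satisfies $\|v\|\le\Lambda$ and $h^Tv\ge\kappa$ there.*

**Proof.** With $\epsilon:=1/K$, we have

$$\phi(K+w,b)=-b+\frac{\epsilon b^2}{\sqrt{(1+\epsilon w)^2+\epsilon^2b^2}+1+\epsilon w}.$$

Hence $R$ is a smooth function of $(y,\epsilon)$ near $(\bar y,0)$. At this point, its third component vanishes and has the gradient $-\lambda h$. Moreover, $(u,f)=(4,3)$ and

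$$\phi(4,3)=-2,\quad\nabla\phi(4,3)=-\tfrac15(1,2)^T,\quad\phi_+(4,3)=12,\quad\nabla\phi_+(4,3)=(3,4)^T.$$

The first two rows of $R'(\bar y)$ therefore form a nonsingular matrix $A$. It follows that the fields are smooth in $(y,\epsilon,\nu)$. By compactness, it suffices to verify $h^Tv>0$ at $(\bar y,0)$.

The vector $g:=R'(\bar y)^TR(\bar y)$ has the form $\gamma_1(1,0)^T+\gamma_2(1,-\theta)^T$ with $\gamma_1,\gamma_2>0$. Thus

$$h^Tv_\infty=-h^Tg=\theta(\gamma_1+2\gamma_2)>0.$$

The Newton step $\hat v$ for the first two components of $R$ changes $(u,f)$ by $(8,-9)$. Hence $\hat v=(8,17/\theta)^T$ and $h^T\hat v=17/\theta-8\theta>0$. For $B:=A^TA$, we have $B\hat v=-g$. Since $B$ is a $2\times2$ matrix,

$$-h^T(B+\nu I)^{-1}g=\frac{\det(B)\,h^T\hat v-\nu\,h^Tg}{\det(B+\nu I)}>0.$$

Finally, $R'^TR'=B+\lambda^2hh^T$. By the Sherman-Morrison formula, $h^Tv_\nu$ equals the last expression divided by the positive number $1+\lambda^2h^T(B+\nu I)^{-1}h$. □

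The second lemma isolates the contribution of the pairs that enter $\mathcal P$ during a step.

**Lemma 4.3** *For $x,s\in\mathbb R^n$, let*

$$E(x,s):=\frac{(1-\lambda)^2}{2}\sum_{i:\,(x_i,F_i(x))\notin\mathcal P}\phi_+(x_i+s_i,F_i(x+s))^2.$$

*Then*

$$E(x,s)\le\Psi(x+s)-\Psi(x)-\nabla\Psi(x)^Ts+C(1+\|\Phi(x)\|)\|s\|^2.$$

**Proof.** For $(a,b)\in\mathcal P$ and arbitrary $a',b'\in\mathbb R$, we have

$$\phi_+(a+a',b+b')\ge ab+ba'+ab'-|a'b'|.$$

Indeed, if both arguments on the left are negative, then so is the right-hand side. Otherwise the left-hand side is at least $(a+a')(b+b')$. By convexity of the square,

$$\tfrac12\phi_+(a+a',b+b')^2\ge\tfrac12a^2b^2+ab(ba'+ab')-ab|a'b'|.$$

We sum this inequality over the pairs in $\mathcal P$, with $(a',b')=(s_i,(Ms)_i)$. The remaining gap components vanish at $x$ and contribute exactly $E(x,s)$ to $\Psi(x+s)$. The Lipschitz continuity of $\nabla\Psi_1$ takes care of the other components. □

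**Proof of Theorem 4.1.** Put $\eta:=\delta/2$ and $T:=\eta/(4\Lambda)$. We may assume that $\kappa\le\eta$ and $K_0\ge2(\delta+\Lambda)$. Block $j$ is started at

$$y_j^0:=(4,-\eta j/m)^T,\qquad j=1,\dots,m.$$

Then $\|x^0-x^*\|_\infty\le4$ and $\Psi(x^0)\le Cm$.

Let $T_k:=t_0+\dots+t_{k-1}$, and let $N$ be the first index with $T_N>T$, or $N=\infty$ if there is none. We show that the inequality in (11) holds for all $k<N$, and then that $N\ge cm$.

Let $v^k$ be $v_\infty$ if iteration $k$ uses the negative gradient, and $v_{\nu_k}$ otherwise. For $k<N$, define auxiliary points by

$$z_j^0:=y_j^0,\qquad z_j^{k+1}:=z_j^k+t_kv^k(z_j^k).$$

Since $\eta+\Lambda T\le\delta$, we have $z_j^k\in U$ for $k<N$. By Lemma 4.2, the numbers $b_j^k:=b(z_j^k)$ increase with $k$. Hence $b_j^k<0$ implies $b_j^l<0$ for all $l\le k$. The system (4) is block diagonal, so induction shows that the true blocks $y_j^k$ of the iterates satisfy

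$$b_j^k<0\quad\Longrightarrow\quad y_j^k=z_j^k\ \text{ and }\ y_j^{k+1}=z_j^{k+1}.\tag{12}$$

For $k<N$, we have

$$-\eta j/m\le b_j^k\le-\eta j/m+\|h\|\Lambda T<-\eta j/m+\eta/2.\tag{13}$$

Thus all blocks with $j\ge m/2$ lie in $U$. With $D:=\|\bar y-y^*\|>3\ge12\delta$, we obtain

$$\frac{\|x^k-x^*\|^2}{\|x^0-x^*\|^2}\ge\frac12\Big(\frac{D-\delta}{D+\delta}\Big)^2\ge\frac12\Big(\frac{11}{13}\Big)^2>\frac14\qquad\forall k<N.$$

We next show that a long step makes many gap components large. The Lipschitz property of the fields gives

$$|b_{j+1}^k-b_j^k|\le\|h\|e^{\Lambda T}\eta/m\le\Delta:=2\eta/m.$$

By (13), the finite sequence $b_1^k,\dots,b_m^k$ starts above $-\Delta$ and ends below $-\eta/2$. It therefore meets every interval $[-(i+1)\Delta,-i\Delta)$, $i=0,1,\dots$, that is contained in $[-\eta/2,0)$.

Call step $k<N$ *long* if $t_k\ge2\Delta/\kappa$. For a long step, at least $\lfloor\kappa t_k/(2\Delta)\rfloor\ge cmt_k$ blocks satisfy $-\kappa t_k/2\le b_j^k<0$. By (12) and Lemma 4.2, each of them has

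$$b(y_j^{k+1})\ge\kappa t_k/2\qquad\text{and}\qquad K+w_j^{k+1}\ge K/2.\tag{14}$$

Hence every long step satisfies

$$E_k:=E(x^k,t_kd^k)\ge cK^2mt_k^3.\tag{15}$$

Since $E_k\le\Psi(x^{k+1})\le\Psi(x^0)\le Cm$, it follows that

$$t_k\le C(1/m+K^{-2/3})\qquad\forall k<N.\tag{16}$$

If $N=\infty$, there is nothing left to prove, so let $N$ be finite. In case (b), (16) gives $T<T_N\le CN/m$, as required.

In case (a), (16) and $\|\Phi(x^k)\|\le C\sqrt m$ give $t_k(1+\|\Phi(x^k)\|)\le C$. Using Lemma 4.3, Lemma 2.3 and the Armijo condition (6), we obtain

$$E_k\le t_k|\nabla\Psi(x^k)^Td^k|+Ct_k\|d^k\|^2\le Ct_k|\nabla\Psi(x^k)^Td^k|\le C\big(\Psi(x^k)-\Psi(x^{k+1})\big).$$

Hence $\sum_{k<N}E_k\le Cm$. By (15), the sum of $t_k^3$ over the long steps is at most $C/K^2$. Hölder's inequality and $K\ge m$ now yield

$$T<T_N\le C\frac Nm+CN^{2/3}K^{-2/3}\le C\frac Nm+C\Big(\frac Nm\Big)^{2/3}.$$

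This implies $N\ge cm$. □

For $K=n$, we have $S\le Cn$. The exact method may therefore need $\Omega(S)$ iterations.

### 4.2 Other Gap Functions

One might hope to avoid Theorem 4.1 by replacing $\phi_+$ in (3) with a function $\psi$ that grows more slowly. Consider, however, the scalar problem $F\equiv b>0$, which is monotone and strictly feasible. Since $\phi(x,b)\to-b$ as $x\to\infty$, the merit function has bounded level sets only if

$$\psi(a,b)\to\infty\quad\text{as }a\to\infty,\qquad\text{for every }b>0.\tag{17}$$

This growth is how the product term produces bounded level sets in [1]. The next result shows that it already entails the lower bound.

**Theorem 4.4** *Let $\psi:\mathbb R^2\to[0,\infty)$ be locally Lipschitz, nondecreasing in each argument, zero outside $\mathcal P$ and twice continuously differentiable in $\mathcal P$. Assume (17), and replace $\phi_+$ by $\psi$ in (3). Then there are a symmetric positive definite matrix $M_0\in\mathbb R^{2\times2}$ with condition number below $3$ and constants $c,C>0$, depending on $\psi$ and $\lambda$, with the following property.*

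*For every even $n$, there are a problem consisting of $n/2$ copies of a problem with matrix $M_0$ and a starting point with $\|x^0-x^*\|_\infty\le C$ such that (11) holds for the Gauss-Newton directions $d^k:=\operatorname{argmin}_d\|H_kd+\Phi(x^k)\|$ and all level-preserving stepsizes.*

**Proof.** The level curves of $\phi$ in $\mathcal P$ are the hyperbola branches $(a-s)(b-s)=s^2/2$ with $a,b>s>0$. Along such a branch, $\psi(a,b)\ge\psi(a,s)\to\infty$ as $a\to\infty$. Hence $\psi$ is not constant on it, and there is a point $(a_0,b_0)\in\mathcal P$ at which $\nabla\phi$ and $\nabla\psi$ are linearly independent. Let $(a',b')$ be the Newton step for $(\phi,\psi)=0$ at this point. It is nonzero because $\phi(a_0,b_0)\neq0$.

We choose $\theta$ with $0<|\theta|<\frac12$ such that

$$\big((1-\theta^2)a'-b'\big)/\theta>0.\tag{18}$$

This is possible because the numerator vanishes for at most one value of $|\theta|$, and the sign of $\theta$ is free. Take $M_0$ as in (10), put $\bar y:=(a_0,0)^T$, and choose $q_0$ such that

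$$f(y)=b_0+(u-a_0)-\theta w,\qquad b(y)=h^T(y-\bar y).$$

For large $K$, the solution $y^*$ is determined by $b(y^*)=0$ and the complementarity of $u^*$ and $f(y^*)$. It does not depend on $K$, and $D:=\|\bar y-y^*\|>0$.

The Newton step from the proof of Lemma 4.2 is now $\hat v=(a',(a'-b')/\theta)^T$, and $h^T\hat v$ is the left-hand side of (18). Hence that lemma holds for the field $v_0$, and we may take $\delta\le D/12$.

Starting from $y_j^0:=(a_0,-\eta j/m)^T$, the proof of Theorem 4.1 applies unchanged up to (14). A long step would thus give

$$\tfrac12(1-\lambda)^2\psi(K/2,\Delta)^2\le\Psi(x^{k+1})\le\Psi(x^0)\le Cm.$$

By (17), this is impossible if $K$ is sufficiently large in terms of $m$. Therefore $t_k\le C/m$ for all $k<N$, and $N\ge cm$. □

### 4.3 Inexact Solution of the Subproblems

We now show that Theorem 3.1 is sharp, even for $M=I$ in dimension three and arbitrarily close to the solution. The iterates zigzag between two faces, in the spirit of the jamming phenomenon for feasible direction methods [13].

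**Theorem 4.5** *There is a constant $C$ such that the following holds for $\alpha\in(0,1)$ and $K\ge C/\alpha$. Let $F(x):=x-K(1,1,1)^T$ on $\mathbb R^3$, and let $\rho,p$ be given. Then every neighbourhood of $x^*$ contains a point $x^0\neq x^*$ such that, for every choice of $\nu_k\in[0,\bar\nu]$, there are $\alpha$-accurate residuals for which Algorithm 2.1 satisfies*

$$\|\Phi(x^k)\|\ge\frac12\Big(1-\frac{C}{\alpha^2K^2}\Big)^k\|\Phi(x^0)\|\qquad\forall k.$$

**Proof.** Let $\chi(z):=\phi(K+z,z)$. Uniformly for $K\ge2$ and $z\in[-1,0]$, we have

$$|z|\le\chi(z)\le2|z|,\qquad\chi(z)=-z+O(z^2),\qquad\chi'(z)=-1+O(|z|).$$

Put $A:=\gamma\alpha$ with a small constant $\gamma\in(0,\frac12]$, and let $B:=(1-\beta)A/2$. Let $\tau$ be a power of $\beta$ to be fixed below, and let $s_0\in(0,\gamma\alpha]$ be small. With $\omega_k:=\lambda^2/(\lambda^2+\nu_k)$, define

$$s_{k+1}:=(1-\tau\omega_k)s_k,\qquad x^k:=x^*-s_k\cdot\begin{cases}(A\tau,B\tau,1)^T,&k\text{ even},\\(B\tau,A\tau,1)^T,&k\text{ odd}.\end{cases}$$

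We claim that this is a run of Algorithm 2.1 with $t_k=\tau$ and $d^k:=(x^{k+1}-x^k)/\tau$. By symmetry, we may assume that $k$ is even. Then

$$d^k=(As_k-Bs_{k+1},\ Bs_k-As_{k+1},\ \omega_ks_k)^T.$$

All entries of $z:=F(x^k)=x^k-x^*$ are negative, so the gap components and their gradients vanish. The residual in (4) is therefore

$$r_i^k=(\lambda^2\chi'(z_i)^2+\nu_k)d_i^k+\lambda^2\chi(z_i)\chi'(z_i).$$

This gives $|r_1^k|+|r_2^k|\le CAs_k$ and $|r_3^k|\le Cs_k^2$. Both $\|\Phi(x^k)\|$ and $\|\nabla\Psi(x^k)\|$ are at least $cs_k$. Hence $r^k$ is $\alpha$-accurate if $\gamma$ is small. In the same way,

$$-Cs_k^2\le\nabla\Psi(x^k)^Td^k\le-cs_k^2,\qquad\|d^k\|\le2s_k.$$

Since $p>2$, the test (5) is passed if $s_0$ is small.

On the segment from $x^k$ to $x^{k+1}$, we have $\Psi=\Psi_1$. Thus $\tau$ satisfies (6) provided that $\tau\le\tau_0$ for a suitable constant $\tau_0\in(0,\frac12]$. On the other hand, for $t\in[\tau/\beta,1]$,

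$$F_1(x^k+td^k)\ge s_k\big(t(A-B)-A\tau\big)\ge s_kt(A-B-\beta A)=Bs_kt.$$

The first gap component at this point is at least $(1-\lambda)KBs_kt$, while $\Psi_1$ has decreased by at most $Cts_k^2$. Consequently,

$$\Psi(x^k+td^k)-\Psi(x^k)\ge ts_k^2(c\alpha^2K^2t-C).$$

The right-hand side is positive if $\tau\ge C_1/(\alpha^2K^2)$ with a large constant $C_1$. Let $\tau$ be the smallest power of $\beta$ with this property. Then $\tau\le C_1/(\beta\alpha^2K^2)\le\tau_0$ if $\alpha K$ is large enough, and the line search returns exactly $\tau$.

This proves the claim. The assertion follows from $s_k\ge(1-\tau)^ks_0$ and the bounds on $\chi$. □

In this example, $S$ is of order $K$. Together with Theorem 3.1, we obtain the following result.

**Corollary 4.6** *Fix $\mu\le1\le L$ and $\alpha\in(0,\alpha_0]$. Consider all problems satisfying (2) whose size (9) is at most $S$, and all $\alpha$-accurate residuals. For large $S$ and $\varepsilon\in(0,\frac14]$, the worst-case number of iterations that Algorithm 2.1 needs to reach $\|\Phi(x^k)\|\le\varepsilon\|\Phi(x^0)\|$ is $\Theta(S^2\log(1/\varepsilon))$.*

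There is no conflict with the local results in [8], which require forcing terms that tend to zero.

### 4.4 Optimal Control Problems

The preceding examples have large solutions. For inexact steps, a large dimension can play the same role, because a residual that is small in the Euclidean norm can be concentrated on one index.

**Theorem 4.7** *Let $\rho=0$, and assume that, for some $\Gamma\ge1$,*

$$\|x^*\|,\ \|F(x^*)\|,\ \|\Phi(x^0)\|\le\Gamma\sqrt n,\qquad\|x^0-x^*\|\ge\sqrt n/\Gamma.\tag{19}$$

*Then there is a constant $c>0$, which also depends on $\Gamma$, with the following property. For all $\alpha_k\in(0,1)$ and $\nu_k\in[0,\bar\nu]$, there are $\alpha_k$-accurate residuals such that*

$$\|x^k-x^*\|\ge\tfrac12\|x^0-x^*\|\qquad\text{whenever}\qquad\sum_{l<k}\frac1{\alpha_l}\le cn^{1/4}.$$

*This holds for the Armijo rule and for every other rule that produces level-preserving stepsizes.*

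**Proof.** Suppose that $\|x^k-x^*\|\ge\frac12\|x^0-x^*\|$. We write $x=x^k$ and $H=H_k$, and use $G$ and $\hat d$ from the proof of Lemma 2.3. By (19) and Lemmas 2.2 and 2.3,

$$\|x\|+\|F(x)\|+\|\hat d\|\le C\sqrt n,\qquad\min\{\|\Phi(x)\|,\|\nabla\Psi(x)\|\}\ge c\sqrt n.$$

The two rows of $H$ that belong to an index $i$ have norm at most $C(1+|x_i|+|F_i(x)|)$. Hence $\sum_j\|He_j\|^2\le Cn$. By averaging, there is an index $j$ with

$$|x_j|+|F_j(x)|+|\hat d_j|+|(M\hat d)_j|+\|He_j\|\le C.$$

Every vector $v$ on the segment between $e_j$ and $M^Te_j$ satisfies $\|v\|\le C$ and $v^Te_j\ge\min\{1,\mu\}$. Since

$$(v^Te_j)^2\le(v^TGv)(\|He_j\|^2+\nu_k)\le C\|Gv\|,$$

it follows that $\|Gv\|\ge c$. Let $z$ be the point of least norm on the segment between $Ge_j$ and $GM^Te_j$. Then $\|z\|\ge c$, and both $z^TGe_j$ and $z^TGM^Te_j$ are at least $\|z\|^2$.

We choose

$$r^k:=\gamma\alpha_k\sqrt n\,\frac z{\|z\|}.$$

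For a small constant $\gamma>0$, this residual is both $\alpha_k$-accurate and $\alpha_0$-accurate. By Lemma 2.3, the direction $d^k=\hat d+Gr^k$ passes (5) and satisfies $\|d^k\|\le C\sqrt n$. Moreover, $(Gr^k)_j$ and $(MGr^k)_j$ are at least $c\alpha_k\sqrt n$. Therefore

$$(1-\lambda)\big(c\alpha_kt_k\sqrt n-C\big)_+^2\le(1-\lambda)\phi_+(x_j^{k+1},F_j(x^{k+1}))\le\|\Phi(x^0)\|\le\Gamma\sqrt n.$$

Thus $t_k\le C/(\alpha_kn^{1/4})$ and $\|x^{k+1}-x^k\|\le Cn^{1/4}/\alpha_k$. If $c$ is small, the total displacement is at most $\sqrt n/(2\Gamma)$ as long as $\sum_l1/\alpha_l\le cn^{1/4}$. The assertion follows by induction. □

**Example 4.8** (Control Constraints) Consider Example 4.1 from [8] on a grid with $n=N^2$ interior nodes, $N\ge2$, and take $x^0=0$. If $A$ denotes the five-point discretization of $-\Delta$ on the unit square, the data are

$$M=A^{-2}+0.01\,I,\qquad q=A^{-1}y_d,\qquad y_d(s_1,s_2)=\tfrac16\sin(2\pi s_1)\sin(2\pi s_2)e^{2s_1}.$$

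Since $\|A^{-1}\|\le\frac18$, condition (2) holds uniformly in $N$, and $\|q\|\le C\sqrt n$. The upper bounds in (19) now follow from $\|\Phi(0)\|=2\lambda\|(-q)_+\|$ and Lemma 2.2 (b).

For the lower bound, note that the grid function $v=\sin(2\pi s_1)\sin(2\pi s_2)$ is an eigenvector of $A$ with an eigenvalue of at most $8\pi^2$, and that $\|v\|=(N+1)/2$. Hence $q^Tv\ge\|v\|^2/(48\pi^2)$, so $\|q\|\ge c\sqrt n$. The vector $q$ is odd under the reflection $s_2\mapsto1-s_2$, which gives $\|(-q)_+\|^2=\|q\|^2/2$. The Lipschitz continuity of $\phi$ then yields $\|x^*\|\ge c\|(-q)_+\|\ge c\sqrt n$. Thus (19) holds with $\Gamma$ independent of $N$.

Let $\rho=0$. Exact Gauss-Newton steps converge at a mesh-independent linear rate by Proposition 3.2. For $\lambda=1$, so do all $\alpha_0$-accurate steps, by Theorem 3.1. For $\lambda<1$ and a constant forcing term $\alpha$, however, $\Omega(\alpha\sqrt N)$ iterations may be needed to halve the error. More generally, the worst-case count is unbounded as $N\to\infty$ for every positive forcing sequence that does not depend on the mesh.

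This is consistent with the moderate iteration counts reported in [8]. The computations there use LSQR with stopping tests that differ from the condition used in the theory. Theorem 4.7 shows that mesh independence cannot be derived from that condition.

## 5 Conclusions

The convergence theory of the semismooth least squares method with gap reduction cannot be made uniform over well-conditioned, strongly monotone linear problems. The obstruction comes from the gap components, and it is present even when the subproblems are solved exactly. For Gauss-Newton directions and the class of gap functions in Theorem 4.4, the growth needed for bounded level sets on strictly feasible monotone problems already excludes a uniform bound. Uniformity is restored by dropping the gap components, or by taking exact Gauss-Newton steps without the safeguard from a point with no pair in the positive quadrant.

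For a small fixed inner accuracy, the order $S^2\log(1/\varepsilon)$ is sharp. For exact subproblem solutions, our results place the worst-case cost of reducing the residual by a small fixed factor between $\Omega(S)$ and $O(S^2)$, and we have not determined the exponent. We also do not claim that the exponent $1/4$ in Theorem 4.7 is optimal.
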